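# When Can One Experiment in Equilibrium? A Regret Dichotomy for Regular Mean-Field Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomization within one market reveals how outcomes vary with a unit's own treatment, but policy also depends on how they vary with the equilibrium. Wager and Xu showed that, in one choice model, the first kind of information yields the second. We characterize the models with this property. We study smooth mean-field systems with a unique nondegenerate equilibrium, i.i.d. daily shocks, and a strongly concave objective whose maximizer may be any interior policy. A model is any closed linear space of response functions, possibly infinite-dimensional, that satisfies a regularity condition of constant-rank type. If the cross-section seen at an equilibrium determines the policy gradient, regret over $T$ days is $O(\log T)$ in the large-market limit. Otherwise, minimax regret over a sufficiently large class of environments is $\Theta(\sqrt T)$ at every market size, however local and global experiments are combined. Among models that leave the cross-section unrestricted, the first case holds for all equilibrium conditions and objectives exactly when behavior depends locally on one known index of treatment and equilibrium. As applications, we prove a $\sqrt T$ barrier for vaccination trials that record only vaccination and infection status, and we construct marketplaces in which logarithmic regret with risk-neutral suppliers forces regret $\Omega(T/\log T)$ when a small unknown share is risk averse.

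*Keywords:* equilibrium effects, identification, interference, minimax regret.

## 1 Introduction

A randomized trial compares units that face the same prices, congestion and prevalence of disease. A policy applied to everyone changes those conditions. An experimenter can deal with this by varying the policy for the whole population, which is costly, or by using a model to translate comparisons between units into predictions about the equilibrium. The following example shows how delicate the translation can be.

**Example 1 (Two Kinds of Drivers).** A platform pays $w$ per ride, and an active driver gets a ride with probability $q$. A risk-neutral driver cares about $wq$. A one percent fall in $q$ then acts like a one percent pay cut, so an experiment on pay reveals the response to congestion. A risk-averse driver cares about $\beta(w)q$ for a concave $\beta$, and the same reasoning applies with a different conversion rate. If both kinds are present in unknown proportions, the experiment does not say which rate to use. One might hope to recover the proportions from richer randomization or from day-to-day variation in congestion. We show that in general neither suffices.

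### 1.1 Local and Global Experimentation

Wager and Xu (2021) analyzed the risk-neutral marketplace. They showed that small individual payment perturbations, which they call local experimentation, give regret $O(\log T)$ over $T$ days as the market grows. The benchmark for global experimentation, which varies a common payment across days, is $\sqrt T$.

They also outlined an extension to suppliers who respond to a known *generalized earning function* of payment and market conditions, and left a general theory open. They argued informally that their method does not extend to vaccination, and suggested that the reason is that infection is not a choice. Finally, they asked whether higher derivatives of utility can be estimated locally.

### 1.2 Characterizing the Models That Work

We allow multivariate treatments, outcomes and equilibrium statistics, and any smooth equilibrium condition and objective. Prior knowledge is a closed linear space $V$ of smooth functions $F(w,s)$, which give mean outcomes under own treatment $w$ and equilibrium statistic $s$. Throughout, equilibria are unique and nondegenerate, days are i.i.d., and expected utility is strongly concave with an interior maximizer.

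One day of data reveals at most $s$ and the *cross-section* $F(\cdot,s)$. We call a model *transparent* if these determine the utility gradient. Our results are as follows.

1. **A dichotomy (Theorem 3).** Suppose $V$ is regular in the sense of Section 3.2, and any interior policy could be optimal. Transparency gives regret $O(\log T)$ in the large-market limit. Without it, worst-case regret is $\Theta(\sqrt T)$ at every market size. The lower bound holds even if the platform is shown the exact cross-section every day.
2. **Earning functions are necessary (Theorem 4).** A model that leaves the cross-section unrestricted is transparent for all equilibrium conditions and objectives if and only if it is locally a generalized earning function model.
3. **No adaptation (Theorem 2).** When a model is enlarged in a direction that the cross-section cannot see and that matters at the optimum, regret $R$ in the original model forces regret $\Omega(T/(1+R))$ in the larger one.

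Section 5 applies these results to risk aversion, vaccination and higher derivatives. It shows in particular that choice is neither necessary nor sufficient for local experimentation to succeed.

### 1.3 Related Work

Work since Wager and Xu (2021) has found further sufficient conditions for learning equilibrium effects in one population. Munro, Kuang and Wager (2025) perturb individual prices. Munro (2025) and Arkhangelsky and Rutgers (2025) use a known allocation mechanism. Li and Wager (2022) and Menzel (2025) use variation in individual exposures, and Park and Yang (2026) study such estimators under misspecification. With several comparable clusters, one can instead vary policy across clusters (Hudgens and Halloran, 2008; Viviano and Rudder, 2026). Our aim is a condition that is also necessary.

The basic obstacle is familiar as the reflection problem (Manski, 1993) or the missing intercept problem (Wolf, 2023). Basse and Airoldi (2018) and Gao et al. (2026) prove other impossibility results under interference. These results do not give regret bounds for a platform that can repeatedly move the equilibrium. The lower bound of Shamir (2013) concerns one noisy function value per day, and so does not cover cross-sectional feedback.

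Closest to our lower bound is the use of uninformative prices in parametric dynamic pricing (Broder and Rusmevichientong, 2012; Keskin and Zeevi, 2014). We borrow from it the idea of bounding information by regret. Our contribution is to construct an uninformative policy inside an arbitrary regular, non-transparent model when the daily observation is an entire function. The construction uses nonlinear shifts of Gaussian measure (Ramer, 1974).

The classification of partial monitoring games (Bartók et al., 2014) and the regret trade-offs of Lattimore (2015) are precedents for the form of our results. Theorem 4 is in the spirit of the index representation of Vytlacil (2002), and its proof uses a two-sided form of the positive maximum principle (Courrège, 1965).

## 2 What a Cross-Section Can Hide

We first describe the lower bound informally. Let $s$ be the participation rate, and let $\bar w$ be the mean payment on a given day. Compare two environments with the same daily shock $A$:

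$$F(w,s)=A+\lambda w,\qquad F^\eta(w,s)=A+\lambda w+\eta\,(s-A-\lambda\bar p).$$

Here $\bar p$ is the optimal payment in the first environment. A common raise increases participation at rate $\lambda$ in the first and $\lambda/(1-\eta)$ in the second. The two optimal payments therefore typically differ by order $\eta$.

Solving for the equilibrium shows that the second environment produces the same data as the first, with $A$ replaced by

$$A+\eta\lambda(\bar w-\bar p)/(1-\eta).$$

If $A$ has finite Fisher information, a day supplies information of order at most $\eta^2(\bar w-\bar p)^2$, regardless of market size. That day costs at least order $(\bar w-\bar p)^2$ in regret. Distinguishing the environments thus costs $\eta^{-2}$, while confusing them costs $T\eta^2$. The two costs balance at $\sqrt T$.

In general, the hidden term changes the shape of the cross-section, and it does so differently at each equilibrium. A scalar shock cannot conceal this from a large experiment. Our proof builds an infinite-dimensional shock, within the given model, that conceals it under every design.

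## 3 Model: Mean-Field Systems with Daily Shocks

**Responses.** Treatments lie in a compact box $\mathcal W\subset\mathbb R^d$ and the equilibrium statistic in a compact box $\mathcal S\subset\mathbb R^k$, both with nonempty interior. Outcomes are categorical, coded as $Y\in\{0,e_1,\dots,e_m\}\subset\mathbb R^m$. Their means lie in the simplex $\Delta$ spanned by these points.

A *surface* is a function $F\in C^\infty(\mathcal W\times\mathcal S;\mathbb R^m)$, and $\|F\|_l$ is its $C^l$ norm. A *model* is a closed linear space $V$ of surfaces. Closedness and compactness refer to the $C^\infty$ topology. Linearity reflects the fact that mixing populations averages their surfaces.

**Equilibrium and utility.** A *task* consists of known smooth functions $G:\mathcal S\times\mathbb R^m\to\mathbb R^k$ and $\Phi:\mathcal W\times\mathcal S\times\mathbb R^m\to\mathbb R$, and a compact convex policy set $P\subset\operatorname{int}\mathcal W$ with nonempty interior. We write $y$ for the last argument of $G$ and $\Phi$. A *design* is any probability distribution $\pi$ on $\mathcal W$. It induces an equilibrium $s$ and a utility through

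$$G\Big(s,\int F(w,s)\,d\pi\Big)=0,\qquad u_F(\pi)=\int\Phi\big(w,s,F(w,s)\big)\,d\pi. \tag{1}$$

We call $F\in V$ *admissible* if it takes values in $\operatorname{int}\Delta$ and, for every design, (1) has exactly one solution $s_F(\pi)\in\mathcal S$, this solution is interior, and $H=G_s+G_y\int\partial_sF\,d\pi$ is invertible there. We identify a policy $p$ with the point mass $\delta_p$.

**Example 2 (Marketplace).** Let $s$ be the share of active suppliers. Each serves $q(s)=\omega(D/s)$ units of demand, where $D$ is scaled demand and $\omega$ is the allocation function. With revenue $\gamma$ per unit, the mean-field limit of Wager and Xu is

$$G=s-y,\qquad \Phi=(\gamma-w)\,q(s)\,y,\qquad F=g(w\,q(s)),$$

with $g$ unknown. Random demand can be included by adding an outcome category for requests and a coordinate of $s$ for their frequency.

**Data.** An *environment* is a distribution $Q$ on admissible surfaces. On day $t$, the platform chooses $\pi_t$ from past data, possibly at random. An unobserved $F_t\sim Q$ is drawn independently, and $s=s_{F_t}(\pi_t)$. The platform observes $n$ independent pairs $(W_i,Y_i)$ with $W_i\sim\pi_t$ and $E[Y_i\mid W_i]=F_t(W_i,s)$.

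It also observes a uniformly bounded payoff $U_t$ with mean $u_{F_t}(\pi_t)$, and a reading $\hat S$ with $E|\hat S-s|\to0$ uniformly as $n\to\infty$. The joint law of these data depends on $F_t$ only through $O_{\pi_t}(F_t)$, where

$$O_\pi(F)=\big(s_F(\pi),\ F(\cdot,s_F(\pi))\big).$$

**Regret.** Let $\bar w(\pi)$ be the mean of $\pi$, and let $M_p(\pi)=\int|w-p|^2d\pi$. We make one exception. Suppose $F$ and $\Phi(w,s,F(w,s))$ are affine in $w$ for all $F\in V$, as when $w$ is an assignment probability. Then $\pi$ has the same equilibrium and utility as $\delta_{\bar w(\pi)}$, and we put $M_p(\pi)=|\bar w(\pi)-p|^2$. We call this the *affine case*.

Write $u_Q=E_{F\sim Q}\,u_F$. We say $Q$ is *$\kappa$-concave* if

$$u_Q(\pi)\le u_Q(p)+\nabla u_Q(p)\cdot(\bar w(\pi)-p)-\kappa M_p(\pi)\quad\text{for all }p\in P\text{ and all }\pi. \tag{2}$$

This extends strong concavity to randomized designs. For a compact set $\mathcal K$ of admissible surfaces and $\kappa>0$, the *class* $\mathcal Q(\mathcal K,\kappa)$ consists of the $\kappa$-concave environments on $\mathcal K$ whose optimal policy $p_Q$ lies in $\operatorname{int}P$. The regret of an algorithm is

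$$R(Q)=\sum_{t=1}^T E\big[u_Q(p_Q)-u_Q(\pi_t)\big].$$

We write $R^*_{n,T}(\mathcal Q)$ for the minimax regret over a class $\mathcal Q$. Constants may depend on the task and the class, but never on $n$ or $T$.

### 3.1 Sensitivity of the Equilibrium

Implicit differentiation of (1) gives

$$\Gamma_F(p):=\nabla u_F(p)=\Phi_w+\Phi_y\partial_wF-(\Phi_s+\Phi_y\partial_sF)\,(G_s+G_y\partial_sF)^{-1}G_y\,\partial_wF, \tag{3}$$

evaluated at $(p,s_F(p))$. Every ingredient other than $\partial_sF$ can be read from $O_p(F)$.

**Lemma 1.** *The admissible surfaces form an open subset of $V$ in the $C^1$ norm. On this set, $s_F(\pi)$ is continuously differentiable in $F$, and $s_F(p)$ and all $p$-derivatives of $u_F(p)$ are continuous in $(F,p)$. For $F$ in a compact admissible set, $p\in P$, $h\in V$ and any design $\pi$, with $M=M_p(\pi)$,*

$$|s_F(\pi)-s_F(p)|\le C\sqrt M, \tag{4}$$

$$|D_Fs_F(\pi)[h]|\le C\|h\|_1,\qquad |D_Fs_F(\pi)[h]-D_Fs_F(p)[h]|\le C\sqrt M\,\|h\|_1, \tag{5}$$

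$$|u_F(\pi)-u_F(p)-\Gamma_F(p)\cdot(\bar w(\pi)-p)|\le CM. \tag{6}$$

By (2) and (6), the regret of a design $\pi$ lies between $\kappa M_{p_Q}(\pi)$ and $CM_{p_Q}(\pi)$.

### 3.2 Transparency and Blind Families

**Definition 1.** For a given task, $V$ is *transparent at $p$* if $O_p(F)=O_p(F')$ implies $\Gamma_F(p)=\Gamma_{F'}(p)$ for all admissible $F,F'$.

**Definition 2.** Let $V_0\subseteq V$ be a closed subspace, by default $V$ itself. A *blind family over $V_0$* is a family $v_r=v^\circ+\tilde v_r$, $r\in\mathbb R^k$, such that

$$v_r(\cdot,r)=0\quad\text{for all }r\in\mathcal S.$$

Here $v^\circ\in V$, while $\tilde v_r\in V_0$ is jointly smooth in $(r,w,s)$ and vanishes for large $|r|$.

Adding a small multiple of $v_r$ to a surface whose equilibrium is $r$ changes neither the equilibrium nor the cross-section. It may change the gradient, and we measure this by

$$\Lambda(F,p)=\frac{d}{dt}\Gamma_{F+tv_r}(p)\Big|_{t=0},\qquad r=s_F(p).$$

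**Definition 3.** $V$ is *regular* if, whenever $v\in V$ and $v(\cdot,s_1)=0$ for an interior $s_1$, there is a blind family for which $v_{s_1}$ agrees with $v$ to all orders on $\mathcal W\times\{s_1\}$.

Regularity says that an invisible direction can be continued to nearby equilibria. To give examples, call a smooth map $\theta:\mathcal W\times\mathcal S\to\mathbb R^d$ an *earning function* if each $\theta(\cdot,s)$ is injective with invertible Jacobian. Let $V_\theta$ be the closure of $\{g\circ\theta:g\in C^\infty(\mathbb R^d;\mathbb R^m)\}$.

**Lemma 2.** *$V$ is regular in each of the following cases.*

*(a) $V$ contains $V_\theta$ for some earning function $\theta$. In this case every $v^\circ\in V$ gives rise to a blind family $v^\circ+\tilde v_r$ over $V_\theta$.*

*(b) For all $F\in V$ and $r\in\mathcal S$, $V$ contains the surface $(w,s)\mapsto F(w,r)$.*

*(c) $V$ is finite-dimensional and $\dim\{F(\cdot,s):F\in V\}$ does not depend on $s$.*

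Case (a) includes every enlargement of the model in Example 2. Taking $\theta=w$, it also includes every model that contains all interference-free surfaces.

## 4 The Limits of Learning in Equilibrium

### 4.1 Upper Bounds

Both of our algorithms use projected gradient ascent,

$$p_{t+1}=\operatorname{Proj}_P\big(p_t+\hat\Gamma_t/(\kappa t)\big). \tag{7}$$

The *local algorithm* uses the design $(1-\rho)\delta_{p_t}+\rho\,\mathrm{Unif}(\mathcal W)$ with $\rho=n^{-1/2}$. It fits a surface $\hat F\in\mathcal K$ to that day's data by minimum distance, and sets $\hat\Gamma_t=\Gamma_{\hat F}(p_t)$. The fitted surface need not be close to $F_t$, but under transparency its gradient is close to the true one.

The *global algorithm* gives everyone $p_t+\zeta_tz_t$, with $z_t$ uniform on $\{\pm1\}^d$ and $\zeta_t=\zeta_1t^{-1/4}$ for a small constant $\zeta_1$. It sets $\hat\Gamma_t=U_tz_t/\zeta_t$, following Spall (1992).

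**Theorem 1.** *Fix any model, task and class $\mathcal Q$.*

*(a) If $V$ is transparent at every $p\in P$, the local algorithm satisfies $\sup_{\mathcal Q}R(Q)\le C(1+\log T)+T\epsilon_n$, where $\epsilon_n\to0$ does not depend on $T$.*

*(b) In all cases, the global algorithm satisfies $\sup_{\mathcal Q}R(Q)\le C\sqrt T$.*

### 4.2 A Lower Bound for All Designs

**Theorem 2.** *Let $(v_r)$ be a blind family over $V_0\subseteq V$. Suppose that $p_0\in\operatorname{int}P$ is optimal for some $\kappa$-concave environment $Q_*$ on a compact admissible subset of $V_0$. Suppose also that $\Lambda(F_1,p_0)\ne0$ for some admissible $F_1\in V_0$.*

*Then there are $c,\eta_0>0$ and environments $(Q_\eta)_{0\le\eta\le\eta_0}$, all in one class, with $Q_\eta$ supported in $V_0+[0,\eta]\,v^\circ$, such that every algorithm satisfies*

$$\big(1+R(Q_0)\big)\ \sup_{0\le\eta\le\eta_0}R(Q_\eta)\ \ge\ cT\qquad\text{for all }n,T\ge1. \tag{8}$$

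*This remains true if the algorithm observes $O_{\pi_t}(F_t)$ exactly at the end of each day.*

Since the supremum is at least $R(Q_0)$, it is at least $c'\sqrt T$. The product form also says that an algorithm can do better than $\sqrt T$ on the smaller model $V_0$ only by doing worse on $V$.

### 4.3 The Dichotomy

**Theorem 3.** *Let $V$ be regular. Fix a task in which every $p\in\operatorname{int}P$ is optimal for some environment in some class.*

*(i) If $V$ is transparent at every $p\in P$, then every class satisfies*

$$\limsup_{n\to\infty}R^*_{n,T}(\mathcal Q)\le C(1+\log T).$$

*(ii) Otherwise, there is a class such that it, and every class containing it, satisfies*

$$c\sqrt T\le R^*_{n,T}(\mathcal Q)\le C\sqrt T\qquad\text{for all }n,T\ge1.$$

Thus, if a single day in an infinite market does not identify the gradient, no design improves on the rate of global experimentation.

### 4.4 The Necessity of Earning Functions

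Call $V$ *nonparametric* if it contains the constants and has the following property. For every interior point $(p,s)$ and every smooth $g:\mathcal W\to\Delta$, some $F\in V$ has $F(\cdot,s)=g$ and takes values in $\Delta$ near $(p,s)$. Such a model rules out no cross-section. Every model containing some $V_\theta$ is nonparametric.

**Theorem 4.** *For a nonparametric model $V$, the following are equivalent.*

*(a) For every task, $V$ is transparent at every $p\in P$.*

*(b) For $v\in V$ and interior $s$, $v(\cdot,s)=0$ implies $\partial_sv(\cdot,s)=0$.*

*(c) Every interior point of $\mathcal W\times\mathcal S$ has a neighborhood on which there is a smooth $\mathbb R^d$-valued $\theta$, with $\partial_w\theta$ invertible, such that every $F\in V$ has the form $g\circ\theta$ there.*

*If these conditions fail and $V$ is regular, some task has a class with minimax regret $\Theta(\sqrt T)$, uniformly in $n$.*

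Condition (b) allows the equilibrium response to be any functional of the whole cross-section. The theorem shows that in a nonparametric model the functional must be

$$\partial_sF=\partial_wF\,(\partial_w\theta)^{-1}\partial_s\theta. \tag{9}$$

The equilibrium response is then a known linear function of the marginal response $\partial_wF$, which is the quantity that the design of Wager and Xu estimates.

## 5 Applications and Limitations

### 5.1 Unknown Risk Attitudes

Consider the task of Example 2 with $\mathcal W\subset(0,\infty)$. Let $\omega\le1$ be smooth and strictly concave, with $\omega(0)=0$ and $\omega'>0$, and put $\theta=wq(s)$. Take $\alpha,\lambda>0$ with $\alpha+\lambda\max\mathcal W<1$, and let $\mathcal S=[\alpha/2,1]$. Suppose the best payment for $F_1=\alpha+\lambda\theta$ is a point $p_0\in\operatorname{int}\mathcal W$, as happens for a range of $\gamma$. Let $P$ be a sufficiently small interval around $p_0$.

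**Corollary 1.** *Let $\beta$ be smooth, increasing and strictly concave, with $\beta(0)=0$. If $V$ contains $V_\theta$ and the surface $\beta(w)q(s)$, then (8) holds with environments $Q_\eta$ whose surfaces have the form*

$$g(wq(s))+t\,\beta(w)q(s),\qquad g\text{ increasing},\quad 0\le t\le\eta.$$

Under $Q_0$ all suppliers are risk neutral. Under $Q_\eta$ a share $O(\eta)$ is risk averse, with uniformly distributed outside options. Regret $O(\log T)$ under $Q_0$ therefore forces regret $\Omega(T/\log T)$ under some $Q_\eta$, even when $\beta$ is known.

A second instrument removes the difficulty. Suppose the platform can multiply an individual's allocation rate by a factor $w_2$. Any behavior driven by payment and allocation rate then lies in $V_\theta$ for $\theta=(w_1,w_2q(s))$, and Theorem 1(a) applies. This is the analogue of the price perturbations of Munro, Kuang and Wager (2025).

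### 5.2 Vaccination, Choice and Chance

Let $w\in[0,1]$ be a person's vaccination probability and $s\in[0,1]$ the infection rate. Here $t$ indexes successive communities. With a known efficacy $e$ and a dose cost $c_0$, take

$$V=\{(1-ew)f(s):f\text{ smooth}\},\qquad G=s-y,\qquad\Phi=-y-c_0w.$$

**Corollary 2.** *For any $0<c_0<e<1$ and any policy interval $P\subset(0,1)$, some class has minimax regret $\Theta(\sqrt T)$, uniformly in $n$. This remains true if each person's realized vaccination status is observed.*

This confirms the expectation of Wager and Xu. However, Corollary 1 shows that a choice model can fail in the same way. The next example shows that a model without choice can succeed.

**Example 3 (Recorded Exposures).** Each person meets a random member of the community, who is infected with probability $s\in\mathcal S\subset(0,1)$. Infection risk depends on $w$ and on this exposure, and the exposure is recorded. The outcomes "exposed and infected", "exposed and healthy" and "unexposed and infected" have probabilities

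$$F=\big(sh_1(w),\ sh_2(w),\ (1-s)h_3(w)\big).$$

For arbitrary smooth $h_j$, the cross-section determines $\partial_sF$. By (3), this model is transparent for every task.

Transparency can also come from a symmetry, without any common index.

**Example 4 (Reciprocity).** A commuter chooses the option $j\in\{0,\dots,m\}$ that maximizes $\varepsilon_j-wa_j-sb_j$. Here $w$ is a toll, $a_j$ indicates driving, $b_j$ is a known mileage, $s$ is the congestion cost per mile, and $a_0=b_0=0$. The tastes $\varepsilon$ have any continuous integrable distribution for which $F$ is smooth.

Expected maximal utility has partial derivatives $-a\cdot F$ and $-b\cdot F$. This gives the classical symmetry $\partial_s(a\cdot F)=\partial_w(b\cdot F)$ (McFadden, 1981). If $G$ and $\Phi$ involve $y$ only through $a\cdot y$, then (3) shows that the model defined by this identity is transparent. The effect of tolls on mileage reveals the effect of congestion on driving.

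### 5.3 Higher Derivatives

**Proposition 1.** *Let $V$ be regular and satisfy condition (b) of Theorem 4; it need not be nonparametric. Then $O_p(F)$ determines every derivative of $u_F$ at $p$. One day of the local design estimates each derivative consistently as $n\to\infty$, uniformly over $p\in P$ and $F$ in a given compact admissible set.*

## 6 Discussion

Within our framework, the possibility of experimenting in equilibrium comes down to whether one cross-section determines the gradient. If it does not, improving on the $\sqrt T$ rate requires new treatments, new measurements or further assumptions.

The results have several limits. Units respond to the mean-field equilibrium exactly, and we do not analyze finite-market corrections to it. As in Wager and Xu (2021), the logarithmic bound takes $n\to\infty$ first, and we give no general rate for $\epsilon_n$.

Our hard environments use continuously distributed shocks that can alter the shape of the cross-section. A finite set of daily states, as in the original model, or shocks known to be shared across markets, may allow faster learning. Finally, we do not classify regret in irregular models, where a direction that is invisible at one equilibrium need not continue to nearby ones.

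## References

- Arkhangelsky, D. and Rutgers, W. (2025). Evaluating local policies in centralized markets. arXiv:2510.20032.
- Bartók, G., Foster, D., Pál, D., Rakhlin, A. and Szepesvári, C. (2014). Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research* 39.
- Basse, G. and Airoldi, E. (2018). Limitations of design-based causal inference and A/B testing under arbitrary and network interference. *Sociological Methodology* 48.
- Broder, J. and Rusmevichientong, P. (2012). Dynamic pricing under a general parametric choice model. *Operations Research* 60.
- Courrège, P. (1965). Sur la forme intégro-différentielle des opérateurs de $C_k^\infty$ dans $C$ satisfaisant au principe du maximum. *Séminaire Brelot–Choquet–Deny* 10.
- Gao, C., Harshaw, C., Sävje, F. and Wang, Y. (2026). On the impossibility of specification testing of interference models based on exposure mappings. arXiv:2605.09726.
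- Hazan, E., Agarwal, A. and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69.
- Hudgens, M. and Halloran, M. E. (2008). Toward causal inference with interference. *Journal of the American Statistical Association* 103.
- Keskin, N. B. and Zeevi, A. (2014). Dynamic pricing with an unknown demand model: asymptotically optimal semi-myopic policies. *Operations Research* 62.
- Lattimore, T. (2015). The Pareto regret frontier for bandits. *NeurIPS*.
- Li, S. and Wager, S. (2022). Random graph asymptotics for treatment effect estimation under network interference. *Annals of Statistics* 50.
- Manski, C. (1993). Identification of endogenous social effects: the reflection problem. *Review of Economic Studies* 60.
- McFadden, D. (1981). Econometric models of probabilistic choice. In *Structural Analysis of Discrete Data with Econometric Applications*. MIT Press.
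- Menzel, K. (2025). Fixed-population causal inference for models of equilibrium. arXiv:2501.19394.
- Munro, E. (2025). Causal inference under interference through designed markets. arXiv:2504.07217.
- Munro, E., Kuang, X. and Wager, S. (2025). Treatment effects in market equilibrium. *American Economic Review*. arXiv:2109.11647.
- Park, Y. and Yang, X. (2026). Decomposition of spillover effects under misspecification: pseudo-true estimands and a local-global extension. arXiv:2602.12023.
- Ramer, R. (1974). On nonlinear transformations of Gaussian measures. *Journal of Functional Analysis* 15.
- Shamir, O. (2013). On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*.
- Spall, J. (1992). Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Transactions on Automatic Control* 37.
- Viviano, D. and Rudder, J. (2026). Policy design in experiments with unknown interference. arXiv:2011.08174, revised version.
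- Vytlacil, E. (2002). Independence, monotonicity, and latent index models: an equivalence result. *Econometrica* 70.
- Wager, S. and Xu, K. (2021). Experimenting in equilibrium. *Management Science* 67, 6694–6715. arXiv:1903.02124.
- Wolf, C. (2023). The missing intercept: a demand equivalence approach. *American Economic Review* 113.

## A Proofs of Main Results

### A.1 Proof of Theorem 1

We begin with the standard analysis of (7); compare Hazan, Agarwal and Kale (2007). Put

$$x_t=E|p_t-p_Q|^2,\qquad A_t=E|\hat\Gamma_t|^2,\qquad B_t=E\big|E[\hat\Gamma_t\mid\text{past}]-\nabla u_Q(p_t)\big|^2.$$

Applying (2) at $p$ and at $p_Q$ gives $\nabla u_Q(p)\cdot(p-p_Q)\le-2\kappa|p-p_Q|^2$. Projection does not increase distances, so Young's inequality yields

$$x_{t+1}\le\Big(1-\frac3t\Big)x_t+\frac{B_t}{\kappa^2t}+\frac{A_t}{\kappa^2t^2}.$$

Multiplying by $t$ and summing gives $2\sum_tx_t\le\kappa^{-2}\sum_t(B_t+A_t/t)$. Since $M_{p_Q}(\pi)\le2|p_t-p_Q|^2+2M_{p_t}(\pi)$, (6) implies

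$$R(Q)\le C\sum_{t=1}^T\big(B_t+A_t/t+E\,M_{p_t}(\pi_t)\big). \tag{10}$$

For (b), (6) gives $B_t\le C\zeta_t^2$. Also $A_t\le C\zeta_t^{-2}$ and $M_{p_t}(\pi_t)=d\zeta_t^2$. Each summand in (10) is therefore $O(t^{-1/2})$.

For (a), let $h_1,h_2,\dots$ be the monomials, scaled so that $|h_j|\le1$ on $\mathcal W$. Let $\nu$ be the uniform distribution on $\mathcal W$, and define

$$Z_F(p)=\Big(s_F(p),\ \Big(\int h_j(w)F(w,s_F(p))\,d\nu\Big)_{j\ge1}\Big),\qquad \|(s,a)\|=|s|+\sum_j2^{-j}|a_j|.$$

Then $Z_F(p)$ is continuous in $(F,p)$ and determines $O_p(F)$. Estimate it by $\hat Z$, which consists of $\hat S$ and the averages

$$\frac1{n\rho}\sum_{i=1}^n\mathbf 1\{W_i\ne p\}\,h_j(W_i)Y_i.$$

Each average has variance at most $1/(n\rho)$ and, by (4), bias at most $C\sqrt\rho$. Hence $E\|\hat Z-Z_F(p)\|\to0$ uniformly on $\mathcal K\times P$.

Let $\hat F$ be the first element of a fixed countable dense subset of $\mathcal K$ that minimizes $\|\hat Z-Z_{\hat F}(p)\|$ to within $1/n$. Then

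$$\|Z_{\hat F}(p)-Z_F(p)\|\le2\|\hat Z-Z_F(p)\|+1/n.$$

By compactness and transparency, the bounded quantity

$$\sup\big\{|\Gamma_F(p)-\Gamma_{F'}(p)|:\ F,F'\in\mathcal K,\ p\in P,\ \|Z_F(p)-Z_{F'}(p)\|\le\epsilon\big\}$$

tends to zero with $\epsilon$. Thus $E|\Gamma_{\hat F}(p)-\Gamma_F(p)|^2\to0$ uniformly. In (10) we now have $B_t\to0$ uniformly in $t$ and $Q$, $A_t\le C$, and $M_{p_t}(\pi_t)\le C\rho$. ∎

### A.2 Proof of Theorem 2

We use the following bound, proved in Appendix B.3.

**Lemma 3.** *Let $\xi=(\xi_j)_{j\ge1}$ be independent standard Gaussians. Let $K:\mathbb R^{\mathbb N}\to\ell^2$ be measurable and $C^1$ in every finite set of coordinates. Suppose $\|K\|\le\sigma$ and $\sum_j\|\partial_jK\|^2\le\sigma^2$ everywhere, with $\sigma\le1/2$. Then*

$$\mathrm{KL}\big(\operatorname{law}(\xi+K(\xi))\,\big\|\,\operatorname{law}(\xi)\big)\le3\sigma^2/2.$$

**Step 1: A shock built from the blind family.** Choose a cube whose interior contains $\mathcal S$ and the support of $r\mapsto\tilde v_r$. On this cube, expand in a real Fourier series ordered by frequency:

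$$\tilde v_r=\sum_{j\ge1}b_j(r)\varphi_j.$$

The trigonometric functions $b_j$ satisfy $\|b_j\|_{C^2}\le Cj^2$. The coefficients $\varphi_j$ lie in $V_0$, because $V_0$ is closed. By smoothness, each norm $\|\varphi_j\|_l$ decays faster than any power of $j$.

For $\tau>0$, put $\psi_j=\tau j^4\varphi_j$ and $a_j(r)=b_j(r)/(\tau j^4)$. Then $a=(a_j)$ is a $C^2$ map from $\mathcal S$ to $\ell^2$, and

$$v_r-v_s=\sum_j\big(a_j(r)-a_j(s)\big)\psi_j\qquad(r,s\in\mathcal S). \tag{11}$$

Let $N(\xi)^2=\sum_jj^{-2}\xi_j^2$. Define $F_\xi=F_1+\sum_j\xi_j\psi_j$ if $N(\xi)\le4$, and $F_\xi=F_1$ otherwise. Since $N(\xi)\le4$ implies $|\xi_j|\le4j$, the set

$$\mathcal K_1=\{F_\xi+tv_r:\ N(\xi)\le4,\ 0\le t\le\tau,\ r\in\mathcal S\}$$

is compact and shrinks to $\{F_1\}$ as $\tau\to0$.

We can therefore fix $\tau$, a unit vector $z$, a constant $b>0$ and a ball $B\subset\operatorname{int}P$ around $p_0$, so that $\mathcal K_1$ is admissible and

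$$z\cdot\big(\Gamma_{F_\xi+tv_r}(p)-\Gamma_{F_\xi}(p)\big)\ge bt\qquad\big(p\in B,\ 0\le t\le\tau,\ r=s_{F_\xi}(p)\big). \tag{12}$$

Indeed, $F_\xi+tv_r$ has equilibrium $r$ at $p$. By (3), the $t$-derivative of its gradient is continuous in $(F_\xi,p,t)$, and it equals $\Lambda(F_1,p_0)\ne0$ at $(F_1,p_0,0)$.

**Step 2: The environments.** Let $Q=(1-\varepsilon)Q_*+\varepsilon Q'$, where $Q'$ is any distribution on $\mathcal K_1$. By (6), $Q$ satisfies (2) with constant $(1-\varepsilon)\kappa-C\varepsilon$. This is at least $\kappa'=\kappa/2$ for small $\varepsilon$. Also $|\nabla u_Q(p_0)|\le C\varepsilon$, so (2) gives $|p_Q-p_0|\le C\varepsilon/\kappa'$. Fix $\varepsilon$ small enough that $p_Q\in B$ for every $Q'$. All these environments then belong to one class.

Let $\xi$ be standard Gaussian, and define $Q_0$ by taking $Q'=\operatorname{law}(F_\xi)$. Put

$$\bar p=p_{Q_0},\qquad r(\xi)=s_{F_\xi}(\bar p).$$

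Let $\chi(\xi)\in[0,1]$ be a smooth function of $N(\xi)^2$ that equals one for $N\le2$ and zero for $N\ge3$. For $0\le\eta\le\tau$, define $Q_\eta$ by taking $Q'$ to be the law of

$$F^\eta_\xi=F_\xi+\eta\,\chi(\xi)\,v_{r(\xi)}.$$

This environment has the support stated in the theorem.

Since $EN^2<2$, we have $\Pr(N\le2)\ge1/2$. Together with $\nabla u_{Q_0}(\bar p)=0$, (12) gives $z\cdot\nabla u_{Q_\eta}(\bar p)\ge\varepsilon b\eta/2$. The gradients $\nabla u_{Q_\eta}$ are uniformly Lipschitz and vanish at $p_{Q_\eta}$. Hence, for some $c_1>0$,

$$|p_{Q_\eta}-\bar p|\ge c_1\eta. \tag{13}$$

**Step 3: Every design sees only a shifted shock.** Fix a design $\pi$. Write $M=M_{\bar p}(\pi)$, $r=r(\xi)$ and $s=s_{F^\eta_\xi}(\pi)$, and define

$$K(\xi)=\eta\,\chi(\xi)\,\big(a(r)-a(s)\big).$$

This vanishes for $N(\xi)\ge3$, so we bound it on $\{N<4\}$. Because $v_r(\cdot,r)=0$, the point $r$ is also the equilibrium of $F^\eta_\xi$ at $\bar p$. Thus $r$ and $s$ are equilibria of the same surface, and (4) gives $|r-s|\le C\sqrt M$.

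Write $\partial_j=\partial/\partial\xi_j$. We have $|\partial_j\chi|\le C/j$ and $\|\psi_j\|_1\le C/j$. The first bound in (5) gives $|\partial_jr|\le C/j$, and therefore $\|\partial_jF^\eta_\xi\|_1\le C/j$. The second bound in (5), applied to $F^\eta_\xi$, now gives $|\partial_jr-\partial_js|\le C\sqrt M/j$. Since

$$\partial_jK=\eta(\partial_j\chi)\big(a(r)-a(s)\big)+\eta\chi\big[(a'(r)-a'(s))\,\partial_jr+a'(s)(\partial_jr-\partial_js)\big],$$

we obtain

$$\|K\|^2+\sum_j\|\partial_jK\|^2\le C\eta^2M. \tag{14}$$

As $M$ is bounded, we may choose $\eta_0\le\tau$ so that the right side is at most $1/4$ for all $\pi$ and all $\eta\le\eta_0$.

If $N(\xi)<3$, then $N(\xi+K)<4$, and (11) gives

$$F_{\xi+K(\xi)}=F_\xi+\eta\chi\,(v_r-v_s)=F^\eta_\xi-\eta\chi\,v_s.$$

The last term vanishes on the cross-section at $s$. Hence $s$ solves (1) for $F_{\xi+K(\xi)}$ as well, and by uniqueness

$$O_\pi(F^\eta_\xi)=O_\pi(F_{\xi+K(\xi)}).$$

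This identity is trivial if $N(\xi)\ge3$. Lemma 3, (14), data processing and convexity of relative entropy therefore yield

$$\mathrm{KL}\big(Q_\eta\circ O_\pi^{-1}\,\big\|\,Q_0\circ O_\pi^{-1}\big)\le C_1\eta^2M_{\bar p}(\pi)\qquad\text{for every design }\pi. \tag{15}$$

**Step 4: From information to regret.** It suffices to consider an algorithm that observes $O_{\pi_t}(F_t)$, since it can simulate the data for any $n$. Put $R_0=R(Q_0)$ and $L=4(1+R_0)/\kappa'$, and let

$$\mathcal E=\Big\{\sum_{t\le T}M_{\bar p}(\pi_t)\le L\Big\}.$$

By (2) and Markov's inequality, $\Pr_0(\mathcal E)\ge3/4$.

Modify the algorithm so that it switches permanently to $\delta_{\bar p}$ as soon as its proposed design would take this sum above $L$. In either environment, the probability that no switch occurs equals the original probability of $\mathcal E$. By (15) and the chain rule, the relative entropy between the two modified histories, including the random seed, is at most $C_1\eta^2L$.

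Choose $\eta^2=c_2/(1+R_0)$, where $c_2=\min\{\eta_0^2,\kappa'/(32C_1)\}$. The relative entropy is then at most $1/8$, so Pinsker's inequality gives $\Pr_\eta(\mathcal E)\ge1/2$.

For any design, (13) and the triangle inequality give

$$M_{p_{Q_\eta}}(\pi)+M_{\bar p}(\pi)\ge c_1^2\eta^2/2. \tag{16}$$

Daily regret under $Q_\eta$ is at least $\kappa'M_{p_{Q_\eta}}(\pi_t)\ge0$. Summing (16) on $\mathcal E$,

$$R(Q_\eta)\ge\frac{\kappa'}2\Big(\frac{c_1^2\eta^2T}{2}-L\Big)=\frac{c_3T}{1+R_0}-2(1+R_0).$$

Let $S$ be the supremum in (8). Since $S\ge R_0$, we get $3(1+S)(1+R_0)\ge c_3T$.

Finally, the first design has the same law in all environments. Applying (16) to it with $\eta=\eta_0$ shows that $S$ is bounded below by a positive constant. Hence $1+S\le CS$, and (8) follows. ∎

### A.3 Proof of Theorem 3

Theorem 1 gives both upper bounds. Suppose transparency fails at $p_1\in P$ for a pair $F,F'$ with common equilibrium $s_1$, and put $v=F'-F$.

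Replace $\partial_sF$ by $\partial_sF+t\,\partial_sv$ in (3). The result is a rational function of $t$ with different finite values at $0$ and $1$. Its derivative is therefore nonzero at some $t$ small enough that $F_1=F+tv$ is admissible.

Regularity supplies a blind family for $v$, and for this family $\Lambda(F_1,p_1)\ne0$. By continuity, $\Lambda(F_1,p_0)\ne0$ at some $p_0\in\operatorname{int}P$. By assumption, $p_0$ is optimal for an environment in some class. Theorem 2 with $V_0=V$ gives the lower bound. ∎

### A.4 Proof of Theorem 4

Condition (c) gives (9), and hence (b). Condition (b) gives (a), by (3).

**(b) implies (c).** Fix an interior point $(p,s)$. Every smooth $g:\mathcal W\to\mathbb R^m$ is a linear combination of $\Delta$-valued functions, and so equals $F(\cdot,s)$ for some $F\in V$. By (b), the map $L(g)=\partial_sF(p,s)\in\mathbb R^{m\times k}$ is well defined and linear. Let $L_j$ be its $j$th row.

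If $g$ is $\Delta$-valued, we can choose $F$ to be $\Delta$-valued near $(p,s)$. Derivatives vanish at interior extrema, so

$$g_j(p)=0\ \Rightarrow\ L_j(g)=0,\qquad\quad\sum_jg_j(p)=1\ \Rightarrow\ \sum_jL_j(g)=0. \tag{17}$$

Apply the first implication to $g=fe_i$ with $0\le f\le1$. By linearity, $L_j(fe_i)=0$ for all smooth $f$ and all $j\ne i$. Moreover, $\ell_j(f):=L_j(fe_j)$ vanishes whenever $f\ge0$ and $f(p)=0$.

Now write any smooth $f$ as $f(p)+\nabla f(p)(w-p)+f_2$, where $|f_2|\le C|w-p|^2$. The remainder

$$f_2=\big(f_2+C|w-p|^2\big)-C|w-p|^2$$

is a difference of nonnegative functions that vanish at $p$, so $\ell_j(f_2)=0$. Also $\ell_j(1)=0$, because $V$ contains the constants. Thus $\ell_j(f)=\nabla f(p)\,b_j$ for some $d\times k$ matrix $b_j$.

For $i\ne j$, the second implication in (17), applied to $g=fe_i+(1-f)e_j$ with $0\le f\le1$, shows that $b_i=b_j$. Hence at every interior point there is one matrix $b(p,s)$ with

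$$\partial_sF=\partial_wF\;b\qquad\text{for all }F\in V.$$

Given an interior point $(p,s_1)$, let $\theta_l$ be the first component of a surface in $V$ whose cross-section at $s_1$ is $w_le_1$, for $l=1,\dots,d$. Then $\partial_w\theta(p,s_1)=I$ and $\partial_s\theta=\partial_w\theta\,b$. So $(\theta,s)$ are coordinates on a neighborhood of $(p,s_1)$, which we choose to be a product of balls in these coordinates. The derivative of any $F\in V$ in $s$ at fixed $\theta$ is $\partial_sF-\partial_wF\,b=0$. This proves (c).

**(a) implies (b), and the last assertion.** Suppose $v(\cdot,s_1)=0$ and $J=\partial_sv(p,s_1)\ne0$ at an interior point. Choose $F\in V$ with values in $\operatorname{int}\Delta$ and $\partial_wF(p,s_1)\ne0$. A constant plus a small multiple of a suitable surface will do. Choose a $k\times m$ matrix $A$ and a row vector $\lambda$ with $\lambda JA\,\partial_wF(p,s_1)\ne0$. Let $P$ be a small closed ball around $p$, and set

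$$G(s,y)=s-s_1-\varepsilon A\big(y-F(p,s_1)\big),\qquad\Phi(w,s,y)=\lambda y-C_0|w-p|^2-\ell\cdot w.$$

For small $\varepsilon>0$, equation (1) is the fixed-point equation of a contraction from $\mathcal S$ into its interior. Hence $F$ is admissible, and $s_F(p)=s_1$. By (3),

$$\frac{d}{dt}\Gamma_{F+tv}(p)\Big|_{t=0}=\varepsilon\,\lambda JA\,\partial_wF(p,s_1)+O(\varepsilon^2),$$

which is nonzero for small $\varepsilon$. So transparency fails at $p$.

By (6), taking $C_0$ large makes the point mass at $F$ a $1$-concave environment. We can then choose $\ell$ so that $\Gamma_F(p)=0$. If $V$ is regular, Theorems 2 and 1(b) give the rate $\sqrt T$. ∎

### A.5 Proof of Corollary 1

Let $h(s)=sq(s)$, which is concave with $h'>0$. For $F_1$, the equilibrium equation is $s=\alpha+\lambda\bar w(\pi)q(s)$. Since $q'<0$, the surface $F_1$ is admissible and $s_{F_1}(p)$ has positive derivative. Direct calculation gives

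$$u_{F_1}(p)=\gamma h(s)-\frac{s(s-\alpha)}{\lambda},\qquad u_{F_1}(\pi)=u_{F_1}(\bar w(\pi))-\lambda q(s)^2\operatorname{Var}(\pi),$$

where $s$ is the relevant equilibrium. The first expression is strongly concave in $s$. Thus $p_0$ is the unique maximizer of $u=u_{F_1}$ on $\mathcal W$, and $u''(p_0)<0$. The ratio

$$\frac{u(p)+u'(p)(w-p)-u(w)}{(w-p)^2}$$

extends continuously to $w=p$, and is positive for all $w\in\mathcal W$ when $p=p_0$. By compactness, it is bounded away from zero for $p$ near $p_0$. With the variance term, this proves (2) for the point mass at $F_1$ when $P$ is small.

Apply Lemma 2(a) with $v^\circ=\beta(w)q(s)$, and let $s_1=s_{F_1}(p_0)$. The surface $\tilde v_{s_1}$ satisfies (9), and its cross-section at $s_1$ is $-v^\circ(\cdot,s_1)$. Therefore

$$\partial_sv_{s_1}(p_0,s_1)=q'(s_1)\big(\beta(p_0)-p_0\beta'(p_0)\big)\ne0.$$

In this task, $\Gamma_F(p)=-h+(\gamma-p)h'\,\partial_wF/(1-\partial_sF)$. Using $\Gamma_{F_1}(p_0)=0$, we find

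$$\Lambda(F_1,p_0)=\frac{h\;\partial_sv_{s_1}}{1-\partial_sF_1}\ne0.$$

Theorem 2 now applies with $V_0=V_\theta$. By Appendix B.2, $\tilde v_r$ is a smooth, compactly supported function of $(\theta,r)$. The surfaces constructed in Appendix A.2 thus have the stated form, with $g(x)-\alpha-\lambda x$ tending to zero in $C^1$ as $\tau\to0$. In particular, $g$ is increasing for small $\tau$. ∎

### A.6 Proof of Corollary 2

This is the affine case. Let $F_1=(1-ew)(a+bs)$ with $a,b>0$ and $a+b<1$, and write $x=1-ep$. Then $F_1$ is admissible, and

$$s_{F_1}(p)=\frac{xa}{1-xb},\qquad u_{F_1}(p)=-s_{F_1}(p)-c_0p.$$

The equilibrium is strongly convex in $p$, so (2) holds. Fix $p_0\in\operatorname{int}P$ and take $a=c_0\big(1-(1-ep_0)b\big)^2/e$. This makes $p_0$ optimal, and $a+b<1$ for small $b$ because $c_0<e$.

Let $v_r=(1-ew)(s-r)$, multiplied by a cutoff in $r$ that equals one on $\mathcal S$. Here $\Gamma_F=-c_0-\partial_wF/(1-\partial_sF)$, so

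$$\Lambda(F_1,p_0)=-\frac{(1-ep_0)\,\partial_wF_1}{(1-\partial_sF_1)^2}\ne0.$$

Theorems 2 and 1(b) give the result. Given $w$, the joint law of vaccination and infection status depends only on $f(s)$, which the cross-section determines. The lower bound therefore covers these data too. ∎

### A.7 Proof of Proposition 1

We claim that every blind family satisfies $(\partial_s^\alpha v_r)(\cdot,r)=0$ for all interior $r$ and all multi-indices $\alpha$. This holds for $|\alpha|\le1$, by definition and by condition (b).

Differentiating $v_r(\cdot,r)=0$ in $r_i$ and using (b) shows that $\partial_{r_i}v_r$ is again a blind family. Its members lie in $V$ because $V$ is closed.

Suppose the claim holds for $\alpha$ and all blind families. Differentiating it in $r_i$ gives

$$(\partial_s^\alpha\partial_{r_i}v_r)(\cdot,r)+(\partial_{s_i}\partial_s^\alpha v_r)(\cdot,r)=0.$$

The first term vanishes by the induction hypothesis, so the second does too. This proves the claim.

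By regularity, two surfaces with the same $O_p$ therefore agree to all orders at $(p,s_F(p))$. Implicit differentiation of (1) shows that their utilities have the same derivatives at $p$. The consistency argument in Appendix A.1 applies with $\Gamma_F(p)$ replaced by any such derivative. ∎

## B Proofs of Technical Results

### B.1 Proof of Lemma 1

Write $\Psi_{F,\pi}(s)=G(s,\int F(w,s)\,d\pi)$. If $F_l\to F$ in $C^1$ and $\pi_l\to\pi$ weakly, then $\Psi_{F_l,\pi_l}\to\Psi_{F,\pi}$ in $C^1(\mathcal S)$. Having a single zero that is interior and nondegenerate is an open property in $C^1(\mathcal S)$, and the zero varies continuously.

The set of designs is weakly compact. It follows that admissibility is open, that $s_F(\pi)$ is jointly continuous, and that $H^{-1}$ is bounded over all designs and any compact admissible set. The implicit function theorem gives the differentiability statements, and

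$$D_Fs_F(\pi)[h]=-H^{-1}G_y\int h(w,s_F(\pi))\,d\pi. \tag{18}$$

In the affine case, replace $\pi$ by $\delta_{\bar w(\pi)}$. In either case we then have $|\int f\,d(\pi-\delta_p)|\le\operatorname{Lip}(f)\sqrt M$.

Let $\pi_t=(1-t)\delta_p+t\pi$ and $s_t=s_F(\pi_t)$ for $t\in[0,1]$. Then

$$\dot s_t=-H^{-1}G_y\int F(w,s_t)\,d(\pi-\delta_p)=O(\sqrt M),$$

which proves (4). Passing from $\delta_p$ to $\pi$ consequently changes $H^{-1}$ and $G_y$ by $O(\sqrt M)$, and the integral in (18) by $O(\sqrt M\|h\|_1)$. This proves (5).

For (6), we have $\frac d{dt}u_F(\pi_t)=\int L_t\,d(\pi-\delta_p)$, where

$$L_t(w)=\Phi(w,s_t,F(w,s_t))-\lambda_tF(w,s_t),\qquad\lambda_t=\Big(\int(\Phi_s+\Phi_y\partial_sF)\,d\pi_t\Big)H^{-1}G_y.$$

Both $s_t-s_0$ and $\lambda_t-\lambda_0$ are $O(\sqrt M)$. Thus $\|L_t-L_0\|_{C^1}=O(\sqrt M)$, and replacing $L_t$ by $L_0$ changes the integral by $O(M)$. Taylor's theorem gives

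$$\int L_0\,d(\pi-\delta_p)=\nabla L_0(p)\cdot(\bar w(\pi)-p)+O(M),$$

and $\nabla L_0(p)=\Gamma_F(p)$ by (3). Integrating over $t$ proves (6). ∎

### B.2 Proof of Lemma 2

(a) The map $(w,s)\mapsto(\theta(w,s),s)$ is injective with invertible Jacobian on a compact box, so it extends to a diffeomorphism on a neighborhood of the box. Given $v^\circ\in V$, there is therefore a smooth, compactly supported $g$ on $\mathbb R^d\times\mathbb R^k$ with $g(\theta(w,s),s)=v^\circ(w,s)$. Then

$$v_r(w,s)=v^\circ(w,s)-g(\theta(w,s),r)$$

is a blind family over $V_\theta$.

If $v^\circ(\cdot,s_1)=0$, then $g(\cdot,s_1)$ vanishes on the open set $\theta(\operatorname{int}\mathcal W,s_1)$. Hence $v_{s_1}=v^\circ$ near $\operatorname{int}\mathcal W\times\{s_1\}$. By continuity, the two agree to all orders on $\mathcal W\times\{s_1\}$.

For the other cases, let $v(\cdot,s_1)=0$, and let $\phi$ be a smooth cutoff supported in $\operatorname{int}\mathcal S$ with $\phi(s_1)=1$.

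(b) Take $v_r(w,s)=\phi(r)\big(v(w,s)-v(w,r)\big)$.

(c) Fix a basis $(F_i)$ of $V$. The Gram matrix with entries $\int F_i(w,r)\cdot F_j(w,r)\,dw$ is smooth in $r$ and has constant rank. The orthogonal projection onto its kernel is therefore smooth in $r$. Apply this projection to the coefficient vector of $v$, and multiply the resulting surface by $\phi(r)$. This gives a blind family with $v_{s_1}=v$. ∎

### B.3 Proof of Lemma 3

Let $K^J$ keep the first $J$ coordinates of $K$ and set the others to zero. Condition on $(\xi_j)_{j>J}$, and let $A$ be the Jacobian of $K^J$ in the first $J$ variables. Its Hilbert–Schmidt norm is at most $\sigma\le1/2$. Hence $x\mapsto x+K^J(x)$ is a diffeomorphism of $\mathbb R^J$ with positive Jacobian determinant.

By change of variables and Gaussian integration by parts, the conditional relative entropy is

$$E\Big[\xi\cdot K^J+\tfrac12\|K^J\|^2-\log\det(I+A)\Big]=E\Big[\tfrac12\|K^J\|^2+\operatorname{tr}A-\log\det(I+A)\Big].$$

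Since $|\operatorname{tr}A^l|\le\sigma^l$ for $l\ge2$,

$$|\operatorname{tr}A-\log\det(I+A)|\le\sum_{l\ge2}\sigma^l/l\le\sigma^2.$$

Averaging over the remaining coordinates gives the bound $3\sigma^2/2$ for $\xi+K^J(\xi)$. As $J\to\infty$, this sequence converges coordinatewise to $\xi+K(\xi)$. Relative entropy is lower semicontinuous under weak convergence on $\mathbb R^{\mathbb N}$, which completes the proof. ∎
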